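\documentclass[preprint,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\pr}[1]{\Pr\left[#1\right]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newdefinition{definition}{Definition}

\begin{document}

\title{Sublinear-time calculation of boundary crossing probabilities for Poisson processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the probability that a Poisson process with $n$ jumps crosses one of two arbitrary monotone boundaries. Up to logarithmic factors, it can be calculated to accuracy $\eps$ in $\min\{n,\sqrt n/\eps\}$ operations by a deterministic algorithm and in $\min\{n,\sqrt{n/\eps}\}$ operations by a randomized one. We prove that both rates are optimal. The algorithms also control the relative error of small crossing probabilities.
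\end{abstract}

\maketitle

\section{Introduction}

Draw $X_1,\ldots,X_n$ independently from $U[0,1]$ and write $\hat F_n$ for their empirical CDF. For two non-decreasing functions\footnote{Monotonicity is the usual normalization, since replacing a boundary by its monotone envelope does not change the event. We take the input to be in this form, as it is in the applications of Section \ref{sec:application}.} $g,h:[0,1]\to\mathbb R$, consider the non-crossing and crossing probabilities
\begin{align}\label{eq:P}
    P=\pr{\forall t\in[0,1]: g(t)<n\hat F_n(t)<h(t)},\qquad p=1-P.
\end{align}
Equivalently, $P$ is the non-crossing probability of a homogeneous Poisson process conditioned to have $n$ jumps in $[0,1]$. These quantities determine the size and power of supremum tests of fit (\citet{BerkJones,DonohoJin,JagerWellner}) and the coverage of confidence bands (\citet{Owen}).

We may assume that $g(0)<0<h(0)$ and $g(1)<n<h(1)$, for otherwise $P=0$. Put $N=n+1$ and let $S_i=NX_{(i)}$ be the scaled order statistics, with $S_0=0$ and $S_N=N$. Then
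\begin{align}\label{eq:ab}
    P=\pr{\forall i\le n: a_i<S_i<b_i},\quad
    a_i=N\sup\{t:h(t)\le i\},\quad b_i=N\inf\{t:g(t)\ge i-1\},
\end{align}
where $i\geq 1$, $\sup\emptyset=0$ and $\inf\emptyset=1$. Both sequences are non-decreasing.

The classical methods evaluate Eq.~\eqref{eq:ab} in $O(n^3)$ operations (\citet{Steck,Noe,KS}). \citet{MN} reduced this to $O(n^2\log n)$ with the FFT, and \citet{Moscovich} gave an $O(n^2)$ refinement for one boundary. For the Kolmogorov--Smirnov test on $m$ categories, \citet{Abraham} obtains $O(mn)$ at a fixed $p$-value. The discrete analogue, counting lattice paths between two staircases, has an $O(n\log^2n)$ divide-and-conquer solution that is known from programming contests.\footnote{See the Library Checker problem \emph{Number of Increasing Sequences Between Two Sequences}, \url{https://judge.yosupo.jp}.} For general boundaries, any method of these kinds processes every constraint, so linear time is the most it could achieve.

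Our main result is that linear time is not needed, and we determine how much is. We count operations on real numbers (arithmetic, comparisons, $\exp$, $\log$, and uniform random draws) together with \emph{queries}, each of which returns one of $a_i$, $b_i$, $g(t)$, $h(t)$. The notation $\Ot$ hides a fixed power of $\log(N/\eta)$.

\begin{theorem}\label{thm:main}
Let $0\le\eps\le1$ and $0<\eta\le1/2$.
\begin{enumerate}
\item[(a)] For all non-decreasing boundaries, a deterministic algorithm computes $p$ with error at most $\eps p+\eta$ in $\Ot(\min\{n,\sqrt n/\eps\})$ operations.
\item[(b)] A randomized algorithm achieves the same error, with probability at least $1-\eta$, in an expected $\Ot(\min\{n,\sqrt{n/\eps}\})$ operations.
\item[(c)] There are constants $c,\eps_0,n_0>0$ such that for $n\ge n_0$ and $\eps\le\eps_0$, every deterministic algorithm with absolute error at most $\eps$ makes at least $c\min\{n,\sqrt n/\eps\}$ queries on some input. Every randomized algorithm that has this error with probability at least $2/3$ makes an expected number of at least $c\min\{n,\sqrt{n/\eps}\}$ queries on some input. Both bounds hold already for one-sided boundaries.
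\end{enumerate}
\end{theorem}

Thus a fixed number of significant digits of a $p$-value, even a polynomially small one, costs $\Ot(\sqrt n)$. Accuracy $n^{-1/2}$ costs $\Ot(n^{3/4})$ with randomization, although every deterministic algorithm needs linear time for it. Taking $\eps=0$ gives any desired precision $\eta$ in $\Ot(n)$ operations. The earlier recursions are exact in real arithmetic, whereas our algorithms work to a prescribed tolerance. By part (c), a sublinear algorithm cannot avoid this.

The proof rests on two observations. In Section \ref{sec:poisson} we show that the density of the surviving paths can always be stored in $\Ot(1)$ numbers, so that $m$ constraints cost $\Ot(m)$ operations. In Section \ref{sec:ecdf} we show that a random path comes near its point of closest approach to a boundary in only a few places, however rough the boundary is. This lets us keep a small subset of the constraints and estimate the effect of all the others by cheap simulations. Section \ref{sec:lower} contains the lower bounds and Section \ref{sec:application} the applications.

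Several of the tools have precedents. Recursive integration with piecewise polynomials was used for normal orthant probabilities by \citet{Miwa}. The effect of perturbing a Lipschitz boundary of Brownian motion was bounded by \citet{BorovkovNovikov}. Simulating only the difference between a fine and a coarse problem is the principle of multilevel Monte Carlo (\citet{Giles}), and \citet{Bayer} combine it with smoothing in one variable. Our search along a path follows the adaptive algorithms for the extremum of a Brownian path (\citet{Calvin,Grill}). The last of these works counts near-maximal points by means of Brownian meanders. We need such a count after subtracting an arbitrary boundary, and obtain it by a different argument.

\section{Crossing probability for a Poisson process with few constraints}\label{sec:poisson}

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. We set $L=\lceil C_0\log(N/\eta)\rceil$ and call a quantity \emph{negligible} if it is at most $N^Ce^{-cL}$, with $c,C$ independent of $C_0$. Square roots of negligible quantities are negligible, and so are their products with powers of $N$ and $L$. The constant $C_0$ is chosen last, large enough to make the final negligible errors smaller than $\eta$.

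We describe the algorithms in terms of $a_i$ and $b_i$. If only $g$ and $h$ can be evaluated, then $O(L)$ bisection steps give $a_i$ or $b_i$ rounded to a fixed grid of mesh at most $e^{-L}$. The rounded sequences are monotone, and $P$ changes negligibly because each $S_i$ has density at most $1$.

For a set of indices $J\subseteq\{1,\ldots,n\}$, let $P_J=\pr{\forall i\in J:a_i<S_i<b_i}$. In this section we prove the following result, which does not require monotonicity.

\begin{theorem}\label{thm:few}
Given $J\neq\emptyset$ and bounds $a_i,b_i\in[0,N]$ for $i\in J$, one can compute $P_J$ deterministically with negligible error, and hence within $\eta$, in $O(|J|\log^4(N/\eta))$ operations.
\end{theorem}

Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a Poisson process of unit rate, and let $\gamma_s$ be the Gamma density of shape $s$. The vector $(S_i)$ has the law of $(\Gamma_i)$ conditioned on $\Gamma_N=N$, which is also the law of $(N\Gamma_i/\Gamma_N)$ (\citet[Chapter 8]{SW}). Put $w(s)=4\sqrt{L\max\{s,L\}}$. Since $\E e^{z(\Gamma_1-1)}\le e^{z^2}$ for $|z|\le1/2$, Doob's inequality with $z=\pm\frac12\sqrt{L/\max\{s,L\}}$ gives
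\begin{align}\label{eq:doob}
    \Pr\Big[\max_{j\le s}|\Gamma_j-j|\ge w(s)\Big]\le2e^{-L}.
\end{align}

By adding the trivial constraint $(0,N)$ where necessary, assume that $1,n\in J$. For the rest of this section set $(a_j,b_j)=\mathbb R$ when $j\notin J$.

\begin{definition}
For $1\le i\le n$, let $f_i$ be the density of $\Gamma_i$ on the event of no crossing up to index $i$:
\[
    \int_Af_i=\pr{\Gamma_i\in A\text{ and }\forall j\le i:a_j<\Gamma_j<b_j}.
\]
\end{definition}
Clearly $0\le f_i\le\gamma_i\le1$. For consecutive elements $i<i'$ of $J$,
\begin{align}\label{eq:recursion}
    f_1=\one_{(a_1,b_1)}\gamma_1,\qquad
    f_{i'}=\one_{(a_{i'},b_{i'})}\cdot(f_i*\gamma_{i'-i}),\qquad
    P_J=\frac{(f_n*\gamma_1)(N)}{\gamma_N(N)}.
\end{align}
This is the recursion of \citet{KS} with the roles of time and count exchanged. We will carry it out on piecewise polynomials.

For $s\ge L$, the density $\gamma_s$ is the convolution of $L$ copies of $\gamma_{s/L}$. Each copy is unimodal with maximum at most $C\sqrt{L/s}$, so its distributional derivative has total variation at most $C\sqrt{L/s}$. Differentiating each copy once shows that $\varphi=f*\gamma_s$ satisfies
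\begin{align}\label{eq:smooth}
    |\varphi^{(L)}|\le\big(C\sqrt{L/s}\big)^L\quad\text{a.e., whenever }|f|\le1.
\end{align}
We take $C\ge2$ here. As $L!\ge(L/e)^L$, there is a constant $c_1$ with the following property: on an interval of length at most $c_1\sqrt{sL}$, a function obeying the bound \eqref{eq:smooth} is within $e^{-L}$ of its Taylor polynomial of degree $L-1$ at the midpoint. Fix an integer $C_1\ge12/c_1$.

For each $i\in J$ we now construct a mesh. Its \emph{scales} are $s=L,2L,4L,\ldots,s_*$, where $s_*$ is the first of these numbers that is at least $i$. Let $A_{s_*}=B_{s_*}=i$, and for $s<s_*$ let
\[
    A_s=\max_{j\in J,\ i-s<j\le i}(a_j+i-j),\qquad B_s=\min_{j\in J,\ i-s<j\le i}(b_j+i-j).
\]
The \emph{zones} of scale $s$ are the two intervals of radius $w(s)$ centered at $A_s$ and $B_s$. Divide every zone into $C_1$ equal parts. Cut $[0,N]$ at the endpoints of all these parts, and at the points $a_j,b_j$ with $j\in J$ and $i-L<j\le i$. This produces $O(L)$ cells. Let $\Pi_i$ be the orthogonal projection in $L^2(\mathbb R)$ onto the functions that vanish outside $[0,N]$ and are polynomials of degree less than $L$ on each cell.

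\begin{lemma}\label{lem:mesh}
For every $i\in J$, the norm $\|f_i-\Pi_if_i\|_2$ is negligible.
\end{lemma}
\begin{proof}
Consider the possibly empty intervals
\[
I_s=(A_s+w(s),B_s-w(s)),\qquad O_s=[A_s-w(s),B_s+w(s)].
\]
Let $s<s_*$. By Eq.~\eqref{eq:doob}, with probability at least $1-2e^{-L}$ we have $|\Gamma_i-\Gamma_j-(i-j)|<w(s)$ for all $i-s<j\le i$. On this event the constraints with $i-s<j\le i$ all hold if $\Gamma_i\in I_s$, and one of them fails if $\Gamma_i\notin O_s$. Therefore
\begin{align}\label{eq:inout}
    \int_{\mathbb R\setminus O_s}f_i\le2e^{-L},\qquad \int_{I_s}(f_{i-s}*\gamma_s-f_i)\le2e^{-L}.
\end{align}
The first bound also holds for $s=s_*$, directly by Eq.~\eqref{eq:doob}. Both integrands lie in $[0,1]$, so their squares obey the same bounds.

An open cell $\Delta$ is either contained in or disjoint from each $I_s$, each $O_s$ and each zone. Let $s$ be the smallest scale with $\Delta\not\subseteq I_s$, which exists because $I_{s_*}=\emptyset$. If $\Delta\cap O_s=\emptyset$, approximate $f_i$ on $\Delta$ by zero. Otherwise $\Delta\subseteq O_s\setminus I_s$, so $\Delta$ lies in a zone of scale $s$ and has length at most $c_1\sqrt{sL/2}$. There are two cases.

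If $s>L$, then $\Delta\subseteq I_{s/2}$, and we use the Taylor polynomial of $f_{i-s/2}*\gamma_{s/2}$.

If $s=L$, then on $\Delta$ each $f_j$ with $\max\{0,i-L\}<j\le i$ either vanishes or satisfies $f_j'=f_{j-1}-f_j$, where $f_0=0$. By induction on the order of the derivative, $|f_i^{(L)}|\le2^L$ on $\Delta$, and we use the Taylor polynomial of $f_i$ itself.

Summing Eq.~\eqref{eq:inout} over the $O(L)$ scales, the squared error of this approximation is at most $CLe^{-L}+CNe^{-2L}$. The error of the projection is no larger.
\end{proof}

The kernels are treated in the same way. For $k\le N$, divide $[k-w(k),k+w(k)]\cap[0,\infty)$ into $C_1$ equal parts. On each part replace $x^{k-1}e^{-x}$ by its Taylor polynomial of degree $L-1$, extend by zero, and divide the result by its integral. Call this function $\tilde\gamma_k$. The bound \eqref{eq:smooth} holds for $\gamma_k$ with $s=k-1$ when $k>L$. It holds on $(0,\infty)$ with $s=L$ when $k\le L$, because $\gamma_k'=\gamma_{k-1}-\gamma_k$ there, with $\gamma_0=0$. Together with Eq.~\eqref{eq:doob}, this shows that $\tilde\gamma_k-\gamma_k$ is negligible in both $L^1$ and $L^2$. The normalizing integral also gives $(k-1)!$ with negligible relative error, which is how we evaluate Gamma and Beta densities below.

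The algorithm is as follows:
\begin{enumerate}
\item Set $\tilde f_1=\Pi_1[\one_{(a_1,b_1)}\tilde\gamma_1]$.
\item For consecutive $i<i'$ in $J$, set $\tilde f_{i'}=\Pi_{i'}[\one_{(a_{i'},b_{i'})}\cdot(\tilde f_i*\tilde\gamma_{i'-i})]$.
\item Return $(\tilde f_n*\tilde\gamma_1)(N)/\gamma_N(N)$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:few}]
Projections and multiplication by indicators do not increase the $L^2$ norm, and $\|f_i\|_2\le1$. Young's inequality and Lemma \ref{lem:mesh} therefore give
\[
    \|\tilde f_{i'}-f_{i'}\|_2\le(1+\nu)\|\tilde f_i-f_i\|_2+\nu
\]
with $\nu$ negligible. The initial error is negligible and there are fewer than $n$ steps, so $\|\tilde f_n-f_n\|_2$ is negligible. So is the error of the output, by the Cauchy--Schwarz inequality and $\gamma_N(N)\ge c/\sqrt N$.

Binary trees over the values $a_j-j$ and $b_j-j$, built once, give each $A_s$ and $B_s$ in $O(L)$ operations. Step 2 convolves $O(L)$ pairs of polynomial pieces. Each pair yields at most three pieces of degree less than $2L$, which direct integration finds in $O(L^3)$ operations. Adding these pieces, computing their moments on the new cells, and solving one $L\times L$ linear system per cell takes $O(L^4)$ operations.
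\end{proof}

\section{Crossing probability for the empirical CDF with general boundaries}\label{sec:ecdf}

We now prove parts (a) and (b) of Theorem \ref{thm:main}. For $\eps<1/n$ both follow from Theorem \ref{thm:few} with $J=\{1,\ldots,n\}$, so in these proofs we assume $\eps\ge1/n$. The reflection $S_i\mapsto N-S_{N-i}$ preserves the law of the path $S=(S_i)$ and exchanges upper and lower constraints. We therefore give the details only for the constraints $S_i>a_i$.

\begin{definition}
A path is \emph{regular} if $|S_j-S_i-(j-i)|\le w(j-i)$ for all $0\le i<j\le N$.
\end{definition}
For $d=j-i<N$, the density of $S_j-S_i$ is $\gamma_d(x)\gamma_{N-d}(N-x)/\gamma_N(N)\le C\sqrt N\gamma_d(x)$. By Eq.~\eqref{eq:doob}, irregular paths have negligible probability.

\subsection{Shifting a block of order statistics}\label{sec:shift}

Fix indices $0\le o<q\le r<o'\le N$, put $u=q-o$ and $v=o'-r$, and define
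\[
    \tau=\frac{(S_q-S_o)+(S_{o'}-S_r)}{u+v},\qquad V=\frac{S_q-S_o}{\tau}.
\]
Let $\mathcal F$ be generated by the $S_i$ with $i\le o$ or $i\ge o'$, the differences $S_i-S_q$ for $q\le i\le r$, and the relative positions of the remaining points within $[S_o,S_q]$ and $[S_r,S_{o'}]$. Then $\tau$ is $\mathcal F$-measurable, and $\mathcal F$ and $V$ together determine the path. In particular,
\begin{align}\label{eq:slide}
    S_i=S_o+\tau V+(S_i-S_q),\qquad q\le i\le r,
\end{align}
so changing $V$ moves the block $S_q,\ldots,S_r$ rigidly. The proportions of independent Gamma variables are independent of their sum. Applied to $(N\Gamma_i/\Gamma_N)$, this shows that $V$ is independent of $\mathcal F$ and that $V/(u+v)\sim\text{Beta}(u,v)$. We write $\rho$ for the density of $V$.

\begin{lemma}\label{lem:beta}
If $s=\min\{u,v\}\ge64L$, then $\rho(x)\le C\rho(y)+Ce^{-L}$ for all real $x,y$ with $|x-y|\le\sqrt{s/L}$.
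\end{lemma}
\begin{proof}
The function $\psi(t)=\log\rho(u+t)$ has derivative
\[
    \psi'(t)=-\frac{t+1}{u+t}-\frac{t-1}{v-t}.
\]
Hence $|\psi'(t)|\le4(|t|+1)/s$ for $|t|\le s/2$, and since $\rho$ integrates to one, $\rho(u\pm2)\le C$. Moreover, $\psi'(t)<0$ for $2\le t<v$ and $\psi'(t)\le-t/(3s)$ for $2\le t\le s/2$, with symmetric bounds for negative $t$. It follows that $\rho(x)\le Ce^{-L}$ if $|x-u|\ge3\sqrt{sL}$. Otherwise both $x$ and $y$ lie within $4\sqrt{sL}\le s/2$ of $u$. On that range $|\psi'|\le20\sqrt{L/s}$, so $\rho(x)\le e^{20}\rho(y)$.
\end{proof}

\subsection{The deterministic algorithm}\label{sec:det}

Call $i$ an \emph{edge index} if $\min\{i,N-i\}<10^4L^3$. Partition the other indices into intervals $G=\{q,\ldots,r\}$, called \emph{groups}, such that
\[
    r-q\le\frac{s}{10^4L^2},\qquad\text{where }s=s_G=\min\{q,N-r\}.
\]
Each dyadic range of $\min\{i,N-i\}$ needs $O(L^2)$ groups, so $O(L^3)$ groups suffice. Given $0<\delta\le1$, let $J$ consist of the edge indices and, from each group, its two endpoints and every $\lceil\delta\sqrt s\rceil$-th index starting from $q$. Then $|J|=\Ot(\min\{n,\sqrt n/\delta\})$.

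Each group contributes two families of constraints, lower and upper. Number the families $\kappa=1,\ldots,K$, where $K=O(L^3)$. For the lower family of $G$ define
\[
    M_\kappa=\max_{i\in G}(a_i-S_i),\qquad \bar M_\kappa=\max_{i\in G\cap J}(a_i-S_i),
\]
and for the upper family use $S_i-b_i$. Let $D_\kappa$ be the event that all constraints in $J$ hold, $M_l<0$ for every $l<\kappa$, and $M_\kappa\ge0$. Then
\begin{align}\label{eq:telescope}
    P_J-P=\sum_{\kappa=1}^K\pr{D_\kappa}.
\end{align}

Fix a lower family $\kappa$ and shift its group as in Section \ref{sec:shift}, with $o=0$ and $o'=N$. For $0<y<u+v$, let $S(y)$ be the path obtained by replacing $V$ with $y$:
\begin{align}\label{eq:Sy}
    S_i(y)=\begin{cases}
        S_i\,y/V & i\le q,\\
        S_i+\tau(y-V) & q\le i\le r,\\
        N-(N-S_i)(u+v-y)/(u+v-V) & i\ge r.
    \end{cases}
\end{align}
The path $S(y)$ satisfies $\bar M_\kappa<0\le M_\kappa$ exactly when $y$ belongs to
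\[
    \mathcal I=\big(V+\bar M_\kappa/\tau,\ V+M_\kappa/\tau\big],
\]
where the two maxima are those of $S$. By Eq.~\eqref{eq:slide} this interval is $\mathcal F$-measurable, and
\begin{align}\label{eq:conditional}
    \pr{D_\kappa\mid\mathcal F}=\int_{\mathcal I}\rho(y)\,\one(S(y)\in D_\kappa)\,dy.
\end{align}

\begin{lemma}\label{lem:weight}
If $S$ is regular, then every $y\in\mathcal I$ satisfies
\[
    |\mathcal I|\,\rho(y)\le W:=CL^{3/2}\delta\,(p+Ne^{-L}).
\]
\end{lemma}
\begin{proof}
Put $\lambda=\sqrt{s/L}$, so that $w(r-q)\le\lambda/25$. Let $\mathcal E$ be the event that $|S_i-S_q-(i-q)|\le\lambda/25$ for all $i\in G$. It is $\mathcal F$-measurable and contains the regular paths, so $\pr{\mathcal E}\ge1/2$. On $\mathcal E$ we have $|\tau-1|(u+v)\le\lambda/25$. Consequently $\tau\ge1/2$ and
\begin{align}\label{eq:rigid}
    |S_i(y)-y-(i-q)|\le2\lambda/25\qquad\text{for } i\in G,\ 0<y<u+v.
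\end{align}

For $i\in G$, let $j$ be the first element of $G\cap J$ with $j\ge i$. Then $a_i\le a_j$ and $j-i<\delta\sqrt s$, and regularity gives $S_j-S_i\le5L(j-i)$. Thus $M_\kappa-\bar M_\kappa\le5L\delta\sqrt s$, and $|\mathcal I|\le10L^{3/2}\delta\lambda$.

Now fix a regular path and a number $y\in\mathcal I$ with $\rho(y)>0$. By Eq.~\eqref{eq:rigid}, some $i\in G$ has $a_i\ge y+(i-q)-2\lambda/25$. By Eq.~\eqref{eq:rigid} again, \emph{every} path in $\mathcal E$ with $V\le y-\lambda/2$ violates this constraint. Since $V$ is independent of $\mathcal E$, Lemma \ref{lem:beta} gives
\[
    p\ge\frac12\int_{y-\lambda}^{y-\lambda/2}\rho\ \ge\ c\lambda\big(\rho(y)-Ce^{-L}\big).
\]
Hence $\rho(y)\le C(p/\lambda+e^{-L})$. Multiply this by the bound on $|\mathcal I|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
By Eq.~\eqref{eq:conditional} and Lemma \ref{lem:weight}, $\pr{D_\kappa}\le W+\pr{S\text{ is irregular}}$. Take $\delta=c\eps L^{-5}$. Then Eq.~\eqref{eq:telescope} shows that $P_J-P$ is non-negative and at most $\eps p$ plus a negligible term. Compute $P_J$ by Theorem \ref{thm:few} and return $1-P_J$.
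\end{proof}

For absolute error, the number of queries can be bounded without any logarithmic factor. This matches Theorem \ref{thm:main}(c) up to a constant.

\begin{proposition}\label{prop:sharp}
For $0<\eps\le1$ there is a set $J$ of size $O(\sqrt n/\eps)$, depending only on $n$ and $\eps$, such that $0\le P_J-P\le\eps$ for all non-decreasing boundaries.
\end{proposition}
\begin{proof}
For each power of two $s\le n$, the indices with $s\le\min\{i,N-i\}<2s$ form at most two intervals $G=\{q,\ldots,r\}$. Let $k=\lfloor c\eps s^{3/4}n^{-1/4}\rfloor\le s/2$, and put into $J$ every $(k+1)$-th index of $G$, counting down from $r$. Altogether this uses $\sum_sO((sn)^{1/4}/\eps)=O(\sqrt n/\eps)$ indices.

The constraints in $J$ imply the event $\{\forall i\in G:S_{i+k}>a_i\}$, which contains $\{\forall i\in G:S_i>a_i\}$. So the probability that they hold while a lower constraint of $G$ fails is at most the total variation distance between $(S_{i+k})_{i\in G}$ and $(S_i)_{i\in G}$. The increments of these two vectors have the same law. By Eq.~\eqref{eq:slide} with $o=0$ and $o'=N$, the distance is at most that between $\text{Beta}(u+k,v-k)$ and $\text{Beta}(u,v)$, where $u,v\ge s$.

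The densities of $\text{Beta}(u+1,v-1)$ and $\text{Beta}(u,v)$ cross once, and their CDFs differ at $x$ by $\pr{\text{Binomial}(u+v-1,x)=u}\le C/\sqrt{\min\{u,v-1\}}$. Applying this $k$ times bounds the distance by $Ck/\sqrt s\le Cc\eps(s/n)^{1/4}$. For small $c$ the sum over all $G$ is at most $\eps/2$. Adding the reflected indices to $J$ handles the upper constraints.
\end{proof}

\subsection{Checking a single path}

Lemma \ref{lem:weight} suggests using a much larger $\delta$ and estimating Eq.~\eqref{eq:conditional} by simulation. For this we must find $M_\kappa$ without reading the whole boundary. The next lemma holds for any sequence, monotone or not.

\begin{lemma}\label{lem:near}
Fix an interval $G\subseteq\{1,\ldots,n\}$, real numbers $(z_i)_{i\in G}$ and $d\ge1$, and let $M=\max_{i\in G}(z_i-S_i)$. Except with negligible probability, the set $\{i\in G:z_i-S_i\ge M-d\}$ is covered by $O(L)$ intervals of length $O(d^2L)$.
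\end{lemma}
\begin{proof}
Let $s=\lceil64d^2L\rceil$. Consider the blocks $\{js,\ldots,(j+1)s\}$ that meet $G$ and have $j\ge1$ and $(j+2)s\le N$. They cover $G$ apart from two intervals of length $O(s)$. Let $Z_j$ be the maximum of $z_i-S_i$ over the indices of $G$ in block $j$. It suffices to show, for each residue class of $j$ modulo $3$, that only $O(L)$ blocks have $Z_j\ge M-d$. We may assume that the class has more than $L$ blocks.

Let $\mathcal H$ be generated by $S_{(j-1)s}$ and $S_{(j+2)s}$ for all $j$ in the class. Given $\mathcal H$, the $Z_j$ in this class are independent, by the Markov property. Shift block $j$ with $o=(j-1)s$ and $o'=(j+2)s$. Then $\mathcal H\subseteq\mathcal F$, and $Z_j+\tau V$ is $\mathcal F$-measurable. On regular paths $\tau\ge1-w(s)/s\ge1/2$, so that $d/\tau\le\sqrt{s/L}$. Integrating the inequality of Lemma \ref{lem:beta} gives, for all $x$,
\[
    \pr{Z_j\ge x-d\mid\mathcal H}\le C\pr{Z_j\ge x\mid\mathcal H}+CNe^{-L}+\pr{S\text{ is irregular}\mid\mathcal H}.
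\]
By Markov's inequality, the last term is at most $1/N$ except with negligible probability. When it is, the function $\mu(x)=\sum_j\pr{Z_j\ge x\mid\mathcal H}$ satisfies $\mu(x-d)\le C\mu(x)+2$.

Since $\mu$ is continuous, we can choose an $\mathcal H$-measurable $x$ with $\mu(x)=L$. By conditional independence, $\pr{\max_jZ_j<x\mid\mathcal H}\le e^{-L}$. By the Chernoff bound, the number of $j$ with $Z_j\ge x-d$ exceeds $2\mu(x-d)+L=O(L)$ with conditional probability at most $e^{-L}$. Outside these two events $M\ge x$, and only $O(L)$ blocks have $Z_j\ge M-d$.
\end{proof}

\begin{lemma}\label{lem:search}
Let $(z_i)_{i\in G}$ be non-decreasing and let $1\le k\le2\sqrt n$. After $\Ot(n/k)$ operations of preprocessing, a deterministic procedure with access to the coordinates of a path $S$ runs in $\Ot(k)$ operations and returns $M=\max_{i\in G}(z_i-S_i)$, unless $S$ belongs to a fixed set of negligible probability.
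\end{lemma}
\begin{proof}
A \emph{node of size $s$}, for $s$ a power of two, is a non-empty set $I=G\cap[js,(j+1)s)$. The nodes form a tree of depth $O(L)$ with root $G$. Let $\alpha(I)=\max_{i\in I}(z_i-i)$. Monotonicity gives $z_i-i\le(z_l-l)+(l-i)$ for $i\le l$. Thus, inspecting every $\lceil\sqrt s\rceil$-th index from the right end of $I$ produces a value $\hat\alpha(I)\in[\alpha(I)-\sqrt s,\alpha(I)]$ with $O(\sqrt s)$ queries.

Let $s_1$ be the least power of two that is at least $k^2$. In preprocessing, compute $\hat\alpha$ for all nodes of size $s_1$, and define it for each larger node as the maximum over its children. This costs $O((n/s_1+1)\sqrt{s_1})=O(n/k)$, plus $O(L)$ for the depth of the tree. For smaller nodes compute $\hat\alpha$ on demand, at cost $O(k)$.

The \emph{score} of a node $I$ with first index $l$ is $\hat\alpha(I)-(S_l-l)$. On regular paths it differs from $\max_{i\in I}(z_i-S_i)$ by at most $\sqrt s+w(s)\le2w(s)$, and at a leaf it is exact. Descend from the root. At each size $s$, score the children of the nodes retained at the previous level, and retain those within $4w(s)$ of the best score. At the leaves, return the best score.

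On a regular path all scores are at most $M+2w(s)$, while a node containing a maximizer scores at least $M-2w(s)$. Such a node is always retained, so the output is $M$. Furthermore, every retained node scores at least $M-6w(s)$, and so contains an index with $z_i-S_i\ge M-8w(s)$. Apply Lemma \ref{lem:near} at each level with $d=8w(s)$, for which $d^2L=O(L^3s)$. Except with negligible probability, at most $CL^4$ nodes are retained per level. If this number is ever exceeded, we stop and return zero.
\end{proof}

This lemma evaluates $M_\kappa$, with $z_i=a_i$. It also evaluates $\bar M_\kappa$, with $z_i=a_j$ for the last $j\in G\cap J$ not exceeding $i$. Running all $2K$ procedures and checking the $O(L^3)$ edge indices directly, we obtain a test for membership in $D_\kappa$ that costs $\Ot(k)$.

\subsection{The randomized algorithm}

A random path need not be generated in full. When $S_i$ is first requested, find the nearest indices $j<i<j'$ whose values are already known, and set
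\[
    S_i=S_j+(S_{j'}-S_j)\cdot\text{Beta}(i-j,j'-i).
\]
By the Markov property this produces the correct law, also for adaptive requests. A search tree finds $j$ and $j'$ in $O(L)$ operations, and a Beta variable can be drawn exactly in $O(1)$ expected operations (\citet[Chapter IX]{Devroye}). Eq.~\eqref{eq:Sy} then gives access to $S(y)$ as well.

Set $\delta=\sqrt\eps$, $k=\lceil\sqrt{n\eps}\rceil$ and $H=\lceil CL^{10}/\eps\rceil$, and proceed as follows:
\begin{enumerate}
\item Construct $J$ as in Section \ref{sec:det} and compute $P_J$ by Theorem \ref{thm:few}.
\item Perform the preprocessing of Lemma \ref{lem:search} for every $M_\kappa$ and $\bar M_\kappa$.
\item For each $\kappa$, run $H$ independent trials. In each trial take a new path $S$, evaluate $M_\kappa$ and $\bar M_\kappa$, draw $y$ uniformly from $\mathcal I$, and record
\[
    Y=|\mathcal I|\,\rho(y)\,\one(S(y)\text{ passes the test for }D_\kappa).
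\]
Record zero if $\mathcal I$ is empty or $\rho(y)=0$. Let $\bar Y_\kappa$ be the average over the trials.
\item Return $1-P_J+\sum_\kappa\bar Y_\kappa$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Steps 1, 2 and 3 cost $\Ot(\sqrt n/\delta)$, $\Ot(n/k)$ and an expected $\Ot(Hk)$ operations. Since $\eps\ge1/n$, each of these is $\Ot(\sqrt{n/\eps})$.

Let $\mathcal B$ be the set of paths that are irregular or on which one of the $2K$ procedures errs. Its probability is negligible. Let $\hat D_\kappa$ be the set of paths that pass the test for $D_\kappa$, so that $\hat D_\kappa$ and $D_\kappa$ agree outside $\mathcal B$. Put $Y'=Y\one(S\notin\mathcal B)$. Then $0\le Y'\le W$ by Lemma \ref{lem:weight}, and
\[
    \E[Y'\mid S]=\one(S\notin\mathcal B)\int_{\mathcal I}\rho(y)\one(S(y)\in\hat D_\kappa)\,dy
    =\one(S\notin\mathcal B)\Pr\big[V\in\mathcal I,\ S\in\hat D_\kappa\mid\mathcal F\big].
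\]
As $S\in D_\kappa$ implies $V\in\mathcal I$, we obtain $|\E Y'-\pr{D_\kappa}|\le2\pr{\mathcal B}$.

With probability at least $1-KH\pr{\mathcal B}$, every trial has $Y=Y'$. By Hoeffding's inequality, with probability at least $1-2Ke^{-2L}$ each of the $K$ averages of $Y'$ is within $W\sqrt{L/H}$ of its mean. Both failure probabilities are negligible, as are the errors in evaluating $P_J$ and $\rho$. By Eq.~\eqref{eq:telescope}, the error of the output is then a negligible term plus at most
\[
    KW\sqrt{L/H}\le CL^5\sqrt{\eps/H}\,(p+Ne^{-L})\le\eps p+Ne^{-L}.\qedhere
\]
\end{proof}

\section{Lower bounds on the number of queries}\label{sec:lower}

We follow the approach that is standard for numerical integration (\citet{Novak}) and hide small bumps in the input. Since $P$ depends on the bumps non-linearly, the main task is to control their interaction.

Let $k_0$ be a large integer constant, let $k$ be an integer with $k_0\le k\le\sqrt N/5$, and put $\theta=k/\sqrt N$ and $m=\lfloor N/(5k)\rfloor$. Note that $mk\ge N/6$. The input is determined by $m$ bits $x_j$, $2m\le j<3m$, and we set $x_j=0$ for all other $j$. Let $b_i=N$ for all $i$, and let
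\[
    a_i=\begin{cases}
        0 & i<mk,\\
        (j+x_j)k & jk\le i<(j+1)k,\quad m\le j<4m,\\
        4mk & i\ge4mk.
    \end{cases}
\]
This sequence is non-decreasing. It corresponds to $g=-1$ and $h(t)=1+\#\{i:a_i\le Nt\}$. The value $h(t)$ depends on $x_j$ only when $jk\le Nt<(j+1)k$, so any query can be answered by reading at most one bit. Writing $\zeta_i=S_i-i$, the non-crossing probability is
\[
    P(x)=\pr{\forall\, m\le l\le4m:\zeta_{lk}>kx_l}.
\]
Let $\Delta_j(x)$ be the decrease in $P$ when bit $j$ changes from $0$ to $1$, the other bits being those of $x$.

\begin{lemma}\label{lem:influence}
For $2m\le j<3m$ we have $0\le\Delta_j(x)\le C\theta^3$. If $x_l=0$ whenever $0<|l-j|\le k$, then also $\Delta_j(x)\ge c\theta^3$.
\end{lemma}
\begin{proof}
We first derive a form of the gambler's ruin estimate. Let $R$ be a random walk started at zero, with steps distributed as $\Gamma_1-1$, or the negative of such a walk. For large $t$ and $1\le d\le\sqrt t$,
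\begin{align}\label{eq:ruin}
    \frac{cd}{\sqrt t}\le\pr{\forall i\le t:-d<R_i\le3\sqrt t}\le\pr{\forall i\le t:R_i>-d}\le\frac{Cd}{\sqrt t}.
\end{align}
To see this, let $\sigma$ be the exit time from $(-d,\sqrt t)$. The overshoot is at most $1$ at one end and is a standard exponential variable at the other. Optional stopping shows that the probability of exiting at the top lies between $d/(4\sqrt t)$ and $2d/\sqrt t$, and that $\E\sigma=\E R_\sigma^2\le Cd\sqrt t$. The upper bound follows by applying Markov's inequality to $\sigma$. Given an exit at the top, with probability at least $c$ the overshoot is at most $1$ and the next $t$ positions stay within $\sqrt t$ of $R_\sigma$, by Donsker's theorem. This gives the lower bound.

Now let $q=mk$ and $r=4mk$. Let $(R_i)_{q\le i\le r}$ have $R_{jk}=0$ and independent increments distributed as $\Gamma_1-1$. Seen from $jk$, it consists of two independent walks of the above type, each with between $N/6$ and $N$ steps. The joint density of $S_q,\ldots,S_r$ gives, for any Borel set $\mathcal A$,
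\begin{align}\label{eq:bridge}
    \pr{(\zeta_i)_{q\le i\le r}\in\mathcal A}=\int\E\big[\one(y+R\in\mathcal A)\,\Psi(y+R_q,y+R_r)\big]\,dy,
\end{align}
where $\Psi(z,z')=\gamma_q(q+z)\gamma_{N-r}(N-r-z')/\gamma_N(N)$. By Stirling's formula, $\Psi\le C/\sqrt N$ everywhere, and $\Psi\ge c/\sqrt N$ when $|z|,|z'|\le4\sqrt N$.

The quantity $\Delta_j(x)$ is the probability that $0<\zeta_{jk}\le k$ and $\zeta_{lk}>kx_l$ for all $l\ne j$ in $\{m,\ldots,4m\}$. Since $S$ is increasing, this event forces $\zeta_i>-k$ for all $q\le i\le r$. In Eq.~\eqref{eq:bridge} it therefore requires $0<y\le k$ and $\min_i R_i>-2k$. By Eq.~\eqref{eq:ruin}, $\Delta_j(x)\le k\cdot(C/\sqrt N)\cdot(C\theta)^2$.

For the lower bound, restrict to $k/2<y\le k$. Require each of the two walks to stay above $-k/2$ for its first $k^2$ steps and to be in $[2k,3k]$ at step $k^2$. By Donsker's theorem this has probability at least $c$. Require also that its later displacement from that position stay in $(-k,3\sqrt N]$, which by Eq.~\eqref{eq:ruin} has probability at least $c\theta$. Then $y+R_i>0$ for $|i-jk|\le k^2$ and $y+R_i>k$ for all other $i$, so the required event occurs. Both endpoint values lie in $[0,4\sqrt N]$. Hence $\Delta_j(x)\ge(k/2)\cdot(c/\sqrt N)\cdot(c\theta)^2$.
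\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Suppose that a deterministic algorithm makes at most $m/2$ queries on the input $x=0$. Some residue class modulo $k+1$ contains at least $m/(2k+2)\ge c\theta^{-2}$ unread bits. Set these bits to $1$, one at a time. The output does not change, but by Lemma \ref{lem:influence} the value of $P$ falls by at least $c_2\theta$, for a constant $c_2>0$. Choose $k=\max\{k_0,\lceil3\eps\sqrt N/c_2\rceil\}$, which is admissible for $\eps\le\eps_0$ and $n\ge n_0$. Then $c_2\theta>2\eps$, so the algorithm fails on one of the two inputs. It therefore needs more than $m/2\ge c\min\{n,\sqrt n/\eps\}$ queries.

For randomized algorithms, let the bits be independent $\text{Bernoulli}(\beta)$ variables with $\beta\le1/(4k)$, and put $\phi(\beta)=\E P(x)$. The $2k$ neighbors of a given bit all vanish with probability at least $1/2$. Lemma \ref{lem:influence} and the Efron--Stein inequality give
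\[
    -\phi'(\beta)=\sum_j\E\Delta_j(x)\ge cm\theta^3\ge ck\theta,\qquad
    \operatorname{Var}P(x)\le\beta\sum_j\E\Delta_j(x)^2\le C\theta^4.
\]
Take $\beta_0=1/(8k)$ and $\beta_1=(1+A\theta)\beta_0$, where $A$ is a constant. Provided that $A\theta\le1$, the gap $\phi(\beta_0)-\phi(\beta_1)$ is at least $cA\theta^2$. Fix $A$ so large that a quarter of this gap exceeds both $\theta^2$ and ten standard deviations of $P(x)$ under either value of $\beta$. Choose $k=\max\{k_0,\lceil\sqrt{\eps N}\rceil\}$. Then $\eps\le\theta^2$, and $\theta\le\min\{1/5,1/A\}$ for $\eps\le\eps_0$ and $n\ge n_0$.

Suppose that the algorithm makes at most $Q$ queries in expectation on every input. Stop it if it attempts more than $20Q$ queries, and compare its estimate of $P$ with $(\phi(\beta_0)+\phi(\beta_1))/2$. By the Markov and Chebyshev inequalities, this identifies $\beta\in\{\beta_0,\beta_1\}$ with probability at least $2/3-1/20-1/100>0.6$ in either case. On the other hand, by the chain rule, the Kullback--Leibler divergence between the two laws of the stopped run is at most
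\[
    20Q\,\frac{(\beta_1-\beta_0)^2}{\beta_0(1-\beta_0)}\le\frac{CQ\theta^2}{k}.
\]
Pinsker's inequality now yields $Q\ge ck/\theta^2=cN/k\ge c\min\{n,\sqrt{n/\eps}\}$.
\end{proof}

\section{Computing p-values for tests of fit}\label{sec:application}

Suppose that we test whether a sample comes from a given continuous distribution $F$, and let $u_{(1)}\le\cdots\le u_{(n)}$ be the sorted values of $F$ at the observations. As in \citet{MN}, consider a statistic
\[
    T=\max_{1\le i\le n}\max\{r_i(u_{(i)}),s_i(u_{(i)})\},
\]
where each $r_i$ is increasing and each $s_i$ is decreasing. The $p$-value at $T=t$ is the crossing probability for $a_i=Ns_i^{-1}(t)$ and $b_i=Nr_i^{-1}(t)$, with generalized inverses taking values in $[0,1]$. These sequences are non-decreasing whenever $s_i(u)$ is non-decreasing in $i$ and $r_i(u)$ is non-increasing in $i$. This holds for the Kolmogorov--Smirnov, Higher Criticism and Berk--Jones statistics. The power against a continuous alternative is obtained by applying one non-decreasing map to all the bounds, so they remain monotone. No smoothness of the alternative is needed.

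Given a threshold $0<p_0\le1/2$, apply Theorem \ref{thm:main} with $\eta=\eps p_0$. Every $p$-value or power above $p_0$ is then obtained with relative error at most $2\eps$, and $p_0$ enters the cost only through a power of $\log(1/p_0)$. The inverse functions are evaluated only at the queried indices, so the boundary never has to be tabulated.

For data grouped into $m$ ordered categories, Theorem \ref{thm:few} gives more. A supremum test then accepts on an event of the form $\{\forall j\le m:\ell_j\le n\hat F_n(t_j)\le\ell_j'\}$. Its $j$-th condition is $X_{(\ell_j)}\le t_j<X_{(\ell_j'+1)}$, with vacuous inequalities omitted, so at most $2m$ order statistics are constrained. The $p$-value is therefore computable within $\eta$ in $O(m\log^4(N/\eta))$ operations. The dependence on the sample size is polylogarithmic, where that of the exact recursion of \citet{Abraham} is linear.

Finally, these results concern asymptotic operation counts in real arithmetic. The constants and the powers of the logarithm in Theorem \ref{thm:main} are large and have not been optimized. We have not implemented the algorithms, and make no claim about the sample size at which they overtake existing software.

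\end{document}
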